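\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The Worst Case for Dissimilar Decompositions of Sparse Datasets with Random Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly dissimilar decomposition splits a dataset into batches in which no two points are both similar and linked. Ganesan bounded the number of batches in terms of the maximum average degree, and we determine how far such a bound can be improved. Suppose that the similar pairs among $n$ points form a graph of maximum average degree at most $D\gg\sqrt{\log n}$, and that pairs are linked independently with a fixed probability $q$. We show that the number of batches needed in the worst case is
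\[
(1+o(1))\,\frac{D\log\frac{1}{1-q}}{2\log\min\left(D,\;D^2/\log n\right)}.
\]
Equivalently, this is the largest typical chromatic number of a random subgraph of such a graph. Thus Bollob\'as's formula for the complete graph gives the worst case precisely when $D\geq(\log n)^{1-o(1)}$. For smaller $D$, we construct $n^{o(1)}$ anomalies, arranged in generations, that force more batches. The matching upper bound uses a local lemma for signed weights and a high moment estimate.

\medskip\noindent\textbf{Key words:} Random Datasets; Anomalies; Dissimilar Decompositions; Random Subgraphs; Chromatic Number; Maximum Average Degree.

\medskip\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 05C15, 60C05.
\end{abstract}

\section{Introduction}\label{sec_intro}
Training data is usually processed in batches, and one would like to use few batches while keeping redundant points apart. Ganesan~\cite{gan} studied this problem for datasets containing anomalies, such as AI generated points, that are randomly linked to other points. Two points conflict if they are similar and linked, and $\tau_{SD}$ is the least number of conflict-free batches. Since a few anomalies may have very large degree, the analysis in~\cite{gan} goes through the maximum \emph{average} degree $h$ of the conflict graph. For $h\geq1$, Lemma~1 of that paper gives
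\begin{equation}\label{eq_old}
\tau_{SD}\leq 2h\log\left(\frac{ne}{h}\right).
\end{equation}
We ask for the best possible bound of this kind.

The classical degeneracy argument~\cite{sw} already gives $\tau_{SD}\leq h+1$, and the randomness of the links should save more. If $D+1$ points are mutually similar and each pair is linked with probability $q$, then by Bollob\'as~\cite{boll},
\begin{equation}\label{eq_boll}
\tau_{SD}=(1+o(1))\frac{wD}{2\log D},\qquad\text{where } w:=\log\frac1{1-q}.
\end{equation}
This has been extended to block models with polynomially large degrees~\cite{mpst,isaev}. Work on random subgraphs of arbitrary graphs has mostly asked how \emph{small} the chromatic number can be; see~\cite{bukh}. The closest result on the interplay between density and order is due to Brada\v{c}, Fox, Steiner, Sudakov and Zhang~\cite{bradac}. They proved that triangle-free $d$-degenerate graphs on $n\leq2^{cd}$ vertices have chromatic number $O(d/\log(d/\log n))$, with an extension to sparse neighbourhoods. That bound needs degrees of order at least $\log n$, and our conflict graphs may have dense neighbourhoods.

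In this paper we find the worst case, including the leading constant, over all similarity graphs of maximum average degree at most $D$, whenever $D\gg\sqrt{\log n}$. The main range of interest is $D\leq\log n$. There the term $\log D$ in~\eqref{eq_boll} has to be replaced by $\log(D^2/\log n)$, which can increase the number of batches by an unbounded factor. We know of no earlier result that gives the order of magnitude in this range.

Our example is in the spirit of Zykov's construction~\cite{zykov}. It unfolds an online colouring strategy into a tree, as in~\cite[Proposition~1.3]{bradac}, and is designed to survive the random deletion of edges. The upper bound uses signed weights of the same shape as the kernels of Friedgut~\cite{fried} and Li~\cite{li}; see also the second moment argument in~\cite{park}. We combine these weights with the non-vanishing criterion of Koteck\'y and Preiss~\cite{kp} and Dobrushin~\cite{dob}, whose relation to the local lemma is explained in~\cite{scott}. Since $n$ may be as large as $e^{o(D^2)}$, we need local failure probabilities far below $e^{-D}$. We obtain them from a new high moment estimate, Lemma~\ref{lem_moment}.

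Section~\ref{sec_main} contains the model and the statements, and Section~\ref{sec_low} contains the construction. In Section~\ref{sec_layer} we cut the dataset into layers and show how to colour most of a layer. In Section~\ref{sec_up} we complete the upper bound. Table~\ref{tab_not} lists the recurring symbols.

\begin{table}[h!]
\centering
\caption{Notation.}\label{tab_not}
\begin{tabular}{l|l}
\textbf{Symbol}&\textbf{Meaning}\\\hline
$n,\ v_0$& numbers of data points and of anomalies\\
$G,\ \Gamma$& graphs of similar pairs and of similar, linked pairs\\
$D$& bound on the maximum average degree of $G$\\
$q,\ w$& linkage probability and $\log\frac1{1-q}$\\
$\ell$& $\log\min(D,D^2/\log n)$\\
$N(v),\ N^+(v)$& neighbours and out-neighbours of $v$ in $G$
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
We use the model of~\cite{gan}. The data points $A_1,\ldots,A_n$ are independent random elements of a countable set $\Omega$. The first $n-v_0$ of them, the main points, share one distribution. The other $v_0$, the anomalies, have their own distributions. We are given a symmetric function $\rho:\Omega\times\Omega\to[0,1]$ that equals $1$ exactly on the diagonal, and a threshold $\lambda$. The points $A_u,A_v$ are \emph{similar} if $\rho(A_u,A_v)>\lambda$. Each pair of indices $u,v$ is \emph{linked} with probability $p(u,v)$, independently of the other pairs and of the data.

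Let $G$ be the graph of similar pairs on $\{1,\ldots,n\}$, and let $\Gamma\subseteq G$ consist of the pairs that are similar and linked. This is the convention used in the proofs of~\cite{gan}.

\begin{definition}
A strongly dissimilar decomposition is a partition of $\{1,\ldots,n\}$ into batches that contain no edge of $\Gamma$. The least possible number of batches is denoted by $\tau_{SD}$.
\end{definition}

Thus $\tau_{SD}$ is the chromatic number $\chi(\Gamma)$, and we refer to batches as colours. We write $h_{av}(H)$ for the largest average degree of a nonempty subgraph of a graph $H$. We write $H_q$ for the random subgraph that keeps each edge of $H$ independently with probability $q$, and we call the kept edges \emph{open}.

Logarithms are natural, $x\ll y$ means $x=o(y)$, and ``with high probability'' means with probability $1-o(1)$. Throughout, $0<q<1$ is fixed, $w=\log\frac1{1-q}$, and $D=D(n)$ satisfies
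\begin{equation}\label{eq_range}
\sqrt{\log n}\ll D\leq n-1.
\end{equation}
We put
\begin{equation}\label{eq_ell}
\ell:=\log\min\left(D,\frac{D^2}{\log n}\right),
\end{equation}
so that $\ell\to\infty$. Our first result is the lower bound.

\begin{theorem}\label{thm_low}
There is a random dataset of size $n$, with all linkage probabilities equal to $q$, such that with high probability
\begin{equation}\label{eq_low}
h_{av}(G)\leq D\qquad\text{and}\qquad\tau_{SD}\geq(1-o(1))\frac{wD}{2\ell}.
\end{equation}
If $D\log^2D\leq\log n$, then the dataset has only $v_0=n^{o(1)}$ anomalies, and they can be ordered so that each is similar to at most $D/2$ earlier ones.
\end{theorem}

The second result says that no dataset is asymptotically worse.

\begin{theorem}\label{thm_up}
Fix $\gamma>0$. For all large $n$, every random dataset of size $n$ whose linkage probabilities are at most $q$ satisfies
\begin{equation}\label{eq_up}
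\PP\left(h_{av}(G)\leq D\ \text{ and }\ \tau_{SD}>(1+\gamma)\frac{wD}{2\ell}\right)\leq\frac2{n^2}.
\end{equation}
\end{theorem}

Every graph $G$ occurs in the model, because anomalies may be deterministic. The two theorems therefore determine the largest typical value of $\chi(G_q)$ over all $n$-vertex graphs with $h_{av}(G)\leq D$.

\medskip\noindent
\underline{\emph{Remark 1}}: Suppose that all linkage probabilities equal $q$ and that $h_{av}(G)\to\infty$. Counting the open edges in a densest subgraph of $G$ shows that $h=h_{av}(\Gamma)$ lies between $qh_{av}(G)/2$ and $h_{av}(G)$, with high probability. So for $h\gg\sqrt{\log n}$, the factor $\log(ne/h)$ in~\eqref{eq_old} can be replaced by a constant multiple of $1/\log\min(h,h^2/\log n)$, and by nothing of smaller order.

\noindent
\underline{\emph{Remark 2}}: The range~\eqref{eq_range} is the whole range in which random linkage always saves more than a constant factor. To see this, let $G$ consist of $\lfloor n/j\rfloor$ disjoint cliques of order $j=\lfloor\min(D,\sqrt{\log n/\log(1/q)})\rfloor$. Each is fully open with probability at least $n^{-1/2}$, so one of them is fully open with high probability. Hence for $1\leq D=O(\sqrt{\log n})$ the worst case has order $D$. We do not determine the constant there, and we do not treat $q\to0$.

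\noindent
\underline{\emph{Remark 3}}: The sparse graph may also describe the sources of the points. If all points are similar, and $p(u,v)$ equals $q$ on the edges of a graph $H$ and is at most $n^{-3}$ elsewhere, then $\Gamma=H_q$ with high probability. In this reading, the example behind Theorem~\ref{thm_low} consists of generations of artificial points, each produced from at most $D/2$ older ones.

\medskip
To illustrate the results, let $D=(\log n)^\alpha$ with $\frac12<\alpha<1$. The worst case is then asymptotically $\frac{\alpha}{2\alpha-1}$ times the value~\eqref{eq_boll}. We can also ask how many points are needed to exceed~\eqref{eq_boll} by a given factor $c$. Let $n_c(D)$ be the least order of a graph $H$ with $h_{av}(H)\leq D$ and
\[
\PP\left(\chi(H_q)\geq c\cdot\frac{wD}{2\log D}\right)\geq\frac12.
\]

\begin{corollary}\label{cor_size}
For every fixed $c>1$, we have $n_c(D)=\exp\left(D^{2-1/c+o(1)}\right)$ as $D\to\infty$.
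\end{corollary}

For $c<1$ and large $D$, a clique gives $n_c(D)\leq D+1$. So the required size jumps from linear to superexponential as $c$ crosses $1$.

\section{Proof of Theorem~\ref{thm_low}}\label{sec_low}
We use the following standard estimates~\cite{alon}. If $X$ is a sum of independent Bernoulli variables with mean $\mu$ and $x>0$, then
\begin{equation}\label{eq_chernoff}
\PP(X\leq\mu/2)\leq e^{-\mu/8},\qquad
\PP(X\geq\mu+x)\leq e^{-x^2/(2(\mu+x))},\qquad
\PP(X\geq x)\leq\left(\frac{e\mu}{x}\right)^x.
\end{equation}

Given positive integers $k,t$ and $L\geq kt$, we build a graph $H(k,t,L)$ in generations $0,1,\ldots,k$. Each generation is a union of disjoint \emph{pools} of $L$ vertices. Generation $0$ is a single pool $V_\emptyset$. The pools of generation $j\geq1$ are indexed by all sequences $(W_1,\ldots,W_j)$ in which each $W_i$ is a $t$-element subset of $V_{(W_1,\ldots,W_{i-1})}$. Every vertex of $V_{(W_1,\ldots,W_j)}$ is joined to all of $W_1\cup\cdots\cup W_j$, and there are no other edges.

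Call a vertex of $V_{(W_1,\ldots,W_j)}$ \emph{saturated} if it has an open edge to each of $W_1,\ldots,W_j$. All vertices of $V_\emptyset$ are saturated.

\begin{lemma}\label{lem_tree}
The graph $H=H(k,t,L)$ has at most $(k+1)L^{kt+1}$ vertices, and $h_{av}(H)\leq2kt$. If every pool has at least $kt$ saturated vertices, then $\chi(H_q)\geq k+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_tree}]
Generation $j$ has $\binom Lt^j\leq L^{kt}$ pools, which bounds the number of vertices. Each vertex has at most $kt$ neighbours in earlier generations and none in its own. So any $u$ vertices span at most $ktu$ edges.

Suppose that $H_q$ is properly coloured with $k$ colours. Having chosen $W_1,\ldots,W_{j-1}$, use the pigeonhole principle to choose a set $W_j$ of $t$ saturated vertices of $V_{(W_1,\ldots,W_{j-1})}$ with a common colour. By saturation, this colour differs from those of $W_1,\ldots,W_{j-1}$. After $k$ steps all colours have appeared. A saturated vertex of $V_{(W_1,\ldots,W_k)}$ then has an open edge to a vertex of every colour, which is a contradiction.
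\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
We first find a suitable graph $H$ on at most $n$ vertices. If $D\log^2D>\log n$, then $\ell=(1+o(1))\log D$, and by~\eqref{eq_boll} the clique on $\lfloor D\rfloor+1$ vertices will do.

Suppose therefore that $D\log^2D\leq\log n$, so that $e^{-\ell}=(\log n)/D^2$. Take $H=H(k,t,L)$, where
\[
t:=\left\lceil\frac\ell w\right\rceil,\qquad k:=\left\lfloor\frac D{2t}\right\rfloor,\qquad y:=(1-q)^t\leq\frac{\log n}{D^2},\qquad L:=\left\lceil8D^2e^{2ky}\right\rceil.
\]
By Lemma~\ref{lem_tree} we have $h_{av}(H)\leq D$, and the logarithm of the number of vertices is
\[
O(D\log L)=O(D\log D+Dky)=O\left(D\log D+\frac{\log n}{t}\right)=o(\log n).
\]

Since $y\to0$, the vertices of a pool are saturated independently with probability at least $(1-y)^k\geq e^{-2ky}$. By~\eqref{eq_chernoff}, a given pool has fewer than $4D^2$ saturated vertices with probability at most $e^{-D^2}$. There are at most $n$ pools and $D^2\gg\log n$. So with high probability every pool has at least $4D^2\geq kt$ saturated vertices, and then
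\[
\chi(H_q)\geq k+1>\frac{D}{2t}\geq\frac{wD}{2(\ell+w)}.
\]

It remains to realise $H$ as a dataset. Let $\Omega$ consist of $V(H)$ and $n^3$ further elements. Put $\lambda=1/2$. For distinct $x,x'\in\Omega$, let $\rho(x,x')$ be $2/3$ if $xx'$ is an edge of $H$, and $1/3$ otherwise. Take one anomaly equal to each vertex of $H$, and let the main points be uniform on the further elements. With high probability the main points are distinct, and then $G$ is a copy of $H$ together with isolated vertices. This proves~\eqref{eq_low}. Ordering the anomalies by generation gives the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm_up}: Colouring Inside a Layer}\label{sec_layer}
We condition on the data, so that $G$ is a fixed graph with $h_{av}(G)\leq D$. By monotonicity we may assume that $\Gamma=G_q$. Fix $0<\varepsilon<1/10$. Implicit constants may depend on $q$ and $\varepsilon$, and $n$ is large. Put
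\begin{equation}\label{eq_par}
\begin{gathered}
d:=\left\lceil\frac{(1+\varepsilon)D}2\right\rceil,\qquad \Delta:=\left(1+\frac1\varepsilon\right)D,\qquad m:=\left\lceil\frac1\varepsilon\right\rceil,\qquad s:=\frac{(1-\varepsilon)\ell}{w},\\
k:=\left\lceil\frac{d}{(1-3\varepsilon)ms}\right\rceil,\quad b:=\lceil\varepsilon k\rceil,\quad \eta:=\frac{\varepsilon^2}{8(1+w)},\quad r:=\left\lceil De^{-\eta\ell}\right\rceil,\quad \delta:=e^{-2\eta\ell}.
\end{gathered}
\end{equation}
We will use $m+1$ palettes of $k$ colours each, and $2r+1$ extra colours. Since $\ell\to\infty$ and $\ell\leq\log D$, both $k$ and $b$ have order $D/\ell$, and
\begin{equation}\label{eq_facts}
D^{9/10}\leq r=o(k),\qquad \delta\Delta=o(r),\qquad De^{-\ell}=\max\left(1,\frac{\log n}D\right).
\end{equation}

The first lemma deals with vertices of large degree. The use of Hall's theorem to orient edges is classical; compare~\cite{hakimi}.

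\begin{lemma}\label{lem_layers}
The vertices of $G$ can be partitioned into layers $U_1,U_2,\ldots$ and the edges can be oriented so that:\\
$(a)$ every out-degree is at most $d$;\\
$(b)$ every edge between two layers points from the later layer to the earlier one;\\
$(c)$ every $G[U_i]$ has maximum degree at most $\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_layers}]
We keep $D$ fixed and use induction on the size of the vertex set $V$. Let $\iota(W)$ be the number of edges meeting a set $W$. The set $V'$ of vertices of degree at most $\Delta$ has size at least $|V|/(1+\varepsilon)$, so $\iota(V')\leq D|V|/2\leq d|V'|$. Let $U$ be a minimal nonempty subset of $V'$ with $\iota(U)\leq d|U|$.

For nonempty $W\subseteq U$, minimality gives $\iota(U\setminus W)\geq d|U\setminus W|$. Hence at most $d|W|$ edges meet $U$ but avoid $U\setminus W$. By Hall's theorem, each edge meeting $U$ can be assigned to one of its ends in $U$ so that no vertex receives more than $d$ edges. Orient each such edge away from that end. Make $U$ the last layer, and apply induction to $G-U$.
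\end{proof}

Fix these layers and this orientation. For the rest of the section, $U$ is a layer, $P\subseteq U$, and $Q$ is a set of vertices, disjoint from $P$, that have fixed colours from $[k]=\{1,\ldots,k\}$. Let $\mathcal E$ be the set of edges with one end in $P$ and the other in $P\cup Q$. For $v\in P$ put $N^*(v):=(N(v)\cap Q)\cup(N^+(v)\cap P)$. We assume that
\begin{equation}\label{eq_load}
|N^*(v)|\leq(1-2\varepsilon)ks\qquad\text{for all }v\in P.
\end{equation}
Our goal is the following extension result.

\begin{lemma}\label{lem_extend}
With probability at least $1-n^{-3}$ over the states of the edges in $\mathcal E$, there are a set $P'\subseteq P$ and a colouring of $P\setminus P'$ from $[k]$ such that:\\
$(a)$ $|N(x)\cap P'|\leq2r$ for every $x\in U$;\\
$(b)$ no open edge of $\mathcal E$ has two ends of the same colour.
\end{lemma}

We need three auxiliary lemmas. The first provides a random colouring of $P$ that ignores which edges are open. Given $\sigma:P\to[k]$, extended to $Q$ by the fixed colours, call $v\in P$ \emph{crowded} if the colour $\sigma(v)$ appears more than $s$ times in $N^*(v)$ or more than $s^2$ times in $N(v)\cap(P\cup Q)$. We write $\PP_*,\EE_*$ for auxiliary randomness, and keep $\PP,\EE$ for the states of the edges.

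\begin{lemma}\label{lem_crowd}
There are independent random colours $\sigma(v)$, $v\in P$, with $\PP_*(\sigma(v)=c)\leq1/b$ for all $v$ and $c$, such that for every $x\in U$,
\begin{equation}\label{eq_crowd}
\PP_*\left(N(x)\text{ contains more than }r\text{ crowded vertices}\right)\leq e^{-D^{1/10}}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_crowd}]
Consider the game in which each $v\in P$ picks a $b$-element set $C_v\subseteq[k]$. For each $c\in C_v$, it pays $1$ for every $u\in N(v)\cap Q$ of colour $c$, and $1/b$ for every $u\in N^+(v)\cap P$ with $c\in C_u$. By Nash's theorem~\cite{nash}, every finite game has a mixed equilibrium. Draw the sets $C_v$ independently from an equilibrium, and let $\sigma(v)$ be uniform in $C_v$. Then $\PP_*(\sigma(v)=c)\leq1/b$.

Let $\Lambda_v(c)$ be the expected number of vertices of colour $c$ in $N^*(v)$. The expected cost to $v$ of a set $C$ is $\sum_{c\in C}\Lambda_v(c)$. If $\PP_*(\sigma(v)=c)>0$, then $c$ lies in a cheapest set, so at least $k-b+1\geq(1-\varepsilon)k$ colours $c'$ satisfy $\Lambda_v(c')\geq\Lambda_v(c)$. By~\eqref{eq_load},
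\[
\Lambda_v(c)\leq\frac{(1-2\varepsilon)s}{1-\varepsilon}\leq(1-\varepsilon)s.
\]
For such $c$, the expected number of vertices of colour $c$ in $N(v)\cap(P\cup Q)$ is at most $s+\Delta/b=O(s)$. Conditioning on $\sigma(v)$ and using~\eqref{eq_chernoff}, we get
\[
\PP_*(v\text{ is crowded})\leq e^{-\varepsilon^2s/2}+e^{-s^2}\leq\delta.
\]

Now fix $x$, and let $X_c$ count the crowded vertices of colour $c$ in $N(x)$. This is an increasing function of the indicators $\ind(\sigma(v)=c)$, $v\in P$. The family of these indicators, over all $v$ and $c$, is negatively associated. Increasing functions of disjoint subfamilies are again negatively associated, and they obey Hoeffding's inequality~\cite{dub}. We apply this to the variables $\min(X_c,D^{1/10})$, whose sum has mean at most $\delta\Delta\leq r/2$. Their sum exceeds $r$ with probability at most
\[
\exp\left(-\frac{r^2}{2kD^{1/5}}\right)\leq\exp\left(-\frac{D^{3/5}}2\right).
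\]
The number of vertices of colour $c$ in $N(x)\cap P$ has mean at most $\Delta/b=O(\log D)$. So~\eqref{eq_chernoff} gives $\PP_*(X_c>D^{1/10})\leq e^{-2D^{1/10}}$, and a union bound over $c$ proves~\eqref{eq_crowd}.
\end{proof}

\subsection*{\em Signed weights}
Give each edge of $\mathcal E$ an \emph{owner}. This is its larger end if both ends lie in $P$, and its end in $P$ otherwise. Ownership is unrelated to the orientation. Let $M(\sigma)$ be the set of monochromatic edges of $\mathcal E$ with no crowded end, and let $M_v(\sigma)$ consist of those owned by $v$. Note that $|M_v(\sigma)|\leq s^2$. Put
\[
Y_v(\sigma):=e^{w|M_v(\sigma)|}\,\ind\left(\text{no edge of }M_v(\sigma)\text{ is open}\right),
\]
so that $\EE Y_v(\sigma)=1$ for every $\sigma$.

Let $\sigma$ be as in Lemma~\ref{lem_crowd}. Independently of $\sigma$, let $B$ contain each vertex of $P$ independently with probability $\delta$. Let $\phi_v=1$ if $v\notin B$, and $\phi_v=-(1-\delta)/\delta$ if $v\in B$. Then $\EE_*\phi_v=0$ and $\EE_*\phi_v^2=(1-\delta)/\delta$. For a function $g$ of $(\sigma,B)$, define
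\begin{equation}\label{eq_nu}
\nu(g):=\EE_*\left[g\prod_{v\in P}\Psi_v\right],\qquad\text{where }\Psi_v:=1+\phi_v\left(Y_v(\sigma)-1\right).
\end{equation}
The number $\nu(g)$ depends on the states of the edges. The weights $\Psi_v$ may be negative. Their useful property is that if $v\notin B$ and $\Psi_v\neq0$, then no edge of $M_v(\sigma)$ is open.

The next lemma shows that rare events have small signed weight. Let $R$ be the smallest even integer that is at least $16(\log n)/r$.

\begin{lemma}\label{lem_moment}
If $g_1=g_1(\sigma)$ and $g_2=g_2(B)$ take values in $\{0,1\}$, then
\begin{equation}\label{eq_moment}
\left(\EE\,\nu(g_1g_2)^R\right)^{1/R}\leq(\EE_*g_1)^{1/(1+\log D)}\,(\EE_*g_2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_moment}]
The numbers $a:=1+1/\log D$ and $a':=1+\log D$ are conjugate exponents. Put $\kappa:=s^2e^{aw(s+1)}/b$. Since $ws=(1-\varepsilon)\ell\leq\log D$, we have $\kappa=O(\ell^3e^{(1-\varepsilon)\ell}/D)$. By~\eqref{eq_facts} we have $R\leq18De^{-(1-\eta)\ell}$. As $3\eta<\varepsilon$, it follows that
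\begin{equation}\label{eq_kappa}
\kappa\geq1/D\qquad\text{and}\qquad R\kappa=O\left(\ell^3e^{-(\varepsilon-\eta)\ell}\right)=o(\delta).
\end{equation}

\smallskip\noindent
\underline{\emph{Step 1: Expansion.}} For $S\subseteq P$ put $\hat g_S:=\EE_*\left[g_2\prod_{v\in S}\phi_v\right]$. Parseval's identity gives
\begin{equation}\label{eq_parseval}
\sum_S\hat g_S^2\,\delta^{|S|}\leq\sum_S\hat g_S^2\left(\frac\delta{1-\delta}\right)^{|S|}=\EE_*g_2.
\end{equation}
Expanding~\eqref{eq_nu}, we get $\nu(g_1g_2)=\sum_S\hat g_S\,\EE_*\left[g_1\prod_{v\in S}(Y_v-1)\right]$. Let $\sigma_1,\ldots,\sigma_R$ be independent copies of $\sigma$. For $S_1,\ldots,S_R\subseteq P$, define a function of $\sigma_1,\ldots,\sigma_R$ by
\[
\Phi=\Phi_{S_1,\ldots,S_R}:=\EE\prod_{i=1}^R\prod_{v\in S_i}\left(Y_v(\sigma_i)-1\right).
\]
By H\"older's inequality,
\begin{equation}\label{eq_holder}
\EE\,\nu(g_1g_2)^R\leq(\EE_*g_1)^{R/a'}\sum_{S_1,\ldots,S_R}\left(\prod_{i=1}^R|\hat g_{S_i}|\right)\left(\EE_*|\Phi|^a\right)^{1/a}.
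\end{equation}

\smallskip\noindent
\underline{\emph{Step 2: Overlaps.}} Fix $S_1,\ldots,S_R$, and put $I_v:=\{i:v\in S_i\}$ and $j_v:=|I_v|$. Products over $v$ below run over the vertices with $j_v\geq1$. Different vertices own different edges, so
\[
\Phi=\prod_v\EE\prod_{i\in I_v}(Y_v(\sigma_i)-1).
\]
Each factor $Y_v(\sigma_i)-1$ has mean zero and depends only on the edges in $M_v(\sigma_i)$. Hence $\Phi=0$ unless
\begin{equation}\label{eq_meet}
\text{for all $v$ and $i\in I_v$, the set $M_v(\sigma_i)$ meets $M_v(\sigma_{i'})$ for some $i'\in I_v\setminus\{i\}$.}
\end{equation}
In particular, $\Phi$ vanishes identically if some $j_v=1$.

For $I\subseteq I_v$ we have
\[
\EE\prod_{i\in I}Y_v(\sigma_i)=\exp\left(w\sum_{i\in I}|M_v(\sigma_i)|-w\Big|\bigcup_{i\in I}M_v(\sigma_i)\Big|\right),
\]
which is largest when $I=I_v$. Therefore
\begin{equation}\label{eq_phi}
|\Phi|\leq e^{wJ}\prod_v2^{j_v},\qquad\text{where }J:=\sum_v\left(\sum_{i\in I_v}|M_v(\sigma_i)|-\Big|\bigcup_{i\in I_v}M_v(\sigma_i)\Big|\right).
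\end{equation}

Put $y_v:=1/(j_v\kappa)$, which is at least $1$ by~\eqref{eq_kappa}. Define
\[
\mathcal F_i:=\bigcup_{v\in S_i}\ \bigcup_{i'\in I_v,\,i'<i}M_v(\sigma_{i'}),\qquad
O_i:=M(\sigma_i)\cap\mathcal F_i,\qquad
\Pi_i:=e^{aw|O_i|}\prod_{\substack{v\text{ owns an}\\\text{edge of }O_i}}y_v.
\]
Define $O_i'$ and $\Pi_i'$ in the same way, with $i'>i$ in place of $i'<i$. Then $\sum_i|O_i|=\sum_i|O_i'|=J$. If~\eqref{eq_meet} holds, then for each $i\in I_v$ the vertex $v$ owns an edge of $O_i$ or of $O_i'$, and so $\prod_i\Pi_i\Pi_i'\geq e^{2awJ}\prod_vy_v^{j_v}$. With~\eqref{eq_phi}, this shows that in all cases
\begin{equation}\label{eq_two_orders}
|\Phi|^a\leq\prod_v2^{aj_v}(j_v\kappa)^{j_v/2}\cdot\left(\prod_i\Pi_i\right)^{1/2}\left(\prod_i\Pi_i'\right)^{1/2}.
\end{equation}

\smallskip\noindent
\underline{\emph{Step 3: Counting forests.}} We claim that
\begin{equation}\label{eq_forest}
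\EE_*(\Pi_i\mid\sigma_1,\ldots,\sigma_{i-1})\leq e^{|S_i|}.
\end{equation}
The conditioning fixes $\mathcal F_i$. All its edges are owned by vertices of $S_i$, and $v$ owns at most $j_vs^2$ of them.

Merge $Q$ into one vertex, placed before all vertices of $P$, and keep parallel edges. Every edge then joins its owner to an earlier vertex. So choosing one edge of $O_i$ for each owner gives a forest. Extend this to a maximal forest $F\subseteq O_i$.

Every edge of $O_i$ has the form $vu$, where $v\in P$ is not crowded, $u\in N^*(v)$ and $\sigma_i(u)=\sigma_i(v)$. So a component of $O_i$ with $t$ vertices of $P$ has at most $st$ edges. If the component contains the merged vertex, then it has $t$ edges of $F$. Otherwise it has $t-1$ edges of $F$, and at most $\min\left(st,\binom t2\right)\leq(s+1)(t-1)$ edges in all. Thus $|O_i|\leq(s+1)|F|$, and
\[
\Pi_i\leq\prod_{f\in F}e^{aw(s+1)}y_{\mathrm{owner}(f)}.
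\]

For a fixed forest $F\subseteq\mathcal F_i$, the probability that all its edges are monochromatic under $\sigma_i$ is at most $b^{-|F|}$. To see this, root each tree, at the merged vertex if it is present, and reveal the colours away from the root. Each edge prescribes the colour of one new vertex of $P$. Summing over all forests, we bound the left side of~\eqref{eq_forest} by
\[
\prod_{f\in\mathcal F_i}\left(1+\frac{e^{aw(s+1)}y_{\mathrm{owner}(f)}}b\right)\leq\prod_{v\in S_i}\exp(j_v\kappa y_v)=e^{|S_i|}.
\]
This proves the claim.

It follows that $\EE_*\prod_i\Pi_i\leq\prod_ve^{j_v}$. Reversing the order gives the same bound for $\prod_i\Pi_i'$. Also $(j_v\kappa)^{1/a}\leq D^{1/a'}j_v\kappa\leq ej_v\kappa$, because $\kappa\geq1/D$. From~\eqref{eq_two_orders} and the Cauchy--Schwarz inequality we now get
\begin{equation}\label{eq_phi_norm}
\left(\EE_*|\Phi|^a\right)^{1/a}\leq\prod_v(2e)^{j_v}(ej_v\kappa)^{j_v/2}=\prod_v\left(2e^2\sqrt\kappa\right)^{j_v}\left(\frac{j_v}e\right)^{j_v/2}.
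\end{equation}

\smallskip\noindent
\underline{\emph{Step 4: Comparison with Gaussians.}} Let $X_v$ be standard Gaussians, and let $\theta_v$ equal $2$ with probability $1/3$ and $-1$ otherwise, all independent. Put $\xi_v:=|X_v|\theta_v$, so that $\EE_*\xi_v=0$. For $j\geq2$ we have $\EE_*\theta_v^j\geq2$, and Stirling's formula gives $\EE_*|X_v|^j\geq\sqrt{2/e}\,(j/e)^{j/2}$. Hence $\EE_*\xi_v^j\geq(j/e)^{j/2}$.

By~\eqref{eq_phi_norm}, and since $\Phi=0$ when some $j_v=1$, the sum in~\eqref{eq_holder} is bounded term by term by the expansion of
\begin{equation}\label{eq_poly}
\EE_*\left(\sum_S|\hat g_S|\left(2e^2\sqrt\kappa\right)^{|S|}\prod_{v\in S}\xi_v\right)^R.
\end{equation}
Since $\theta_v$ has mean zero and lies in $[-2,2]$, every convex function $\varphi$ satisfies $\EE_*\varphi(\xi_v)\leq\EE_*\varphi(2X_v)$. An even power of a multilinear polynomial is convex in each variable. So replacing each $\xi_v$ by $2X_v$, one at a time, does not decrease~\eqref{eq_poly}.

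Nelson's hypercontractive inequality~\cite[Chapter~5]{janson} gives, for real coefficients $u_S$,
\[
\EE_*\left(\sum_Su_S\prod_{v\in S}X_v\right)^R\leq\left(\sum_S(R-1)^{|S|}u_S^2\right)^{R/2}.
\]
Thus~\eqref{eq_poly} is at most $\left(\sum_S\hat g_S^2(16e^4R\kappa)^{|S|}\right)^{R/2}$. By~\eqref{eq_kappa} and~\eqref{eq_parseval}, this is at most $(\EE_*g_2)^{R/2}$. Substituting into~\eqref{eq_holder} proves~\eqref{eq_moment}.
\end{proof}

The last auxiliary lemma is a special case of the criteria in~\cite{kp,dob}. We include the short proof. We use the standard fact that if all closed neighbourhoods of a graph have size at most $K$, then each vertex lies in at most $(eK)^{t-1}$ connected sets of size $t$.

\begin{lemma}\label{lem_zero}
Let $H$ be a finite graph whose closed neighbourhoods have size at most $K$, where $K\geq10$. Let $z$ be a real function on the subsets of $V(H)$ with $z(\emptyset)=1$. Suppose that $z(T\cup T')=z(T)z(T')$ whenever $T,T'$ are disjoint and not joined by an edge, and that $|z(T)|\leq K^{-2|T|}$ for every connected $T$. Then $\sum_Tz(T)>0$.
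\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_zero}]
Put $\Xi(W):=\sum_{T\subseteq W}z(T)$. We show by induction on $|W|$ that
\[
\Xi(W)\geq\left(1-\frac1{2K}\right)\Xi(W\setminus\{v\})>0\qquad\text{for all }v\in W.
\]
Let $\overline T$ denote the closed neighbourhood of $T$. Grouping sets by the component that contains $v$, we have
\[
\Xi(W)=\Xi(W\setminus\{v\})+\sum_{\substack{v\in T\subseteq W\\T\text{ connected}}}z(T)\,\Xi(W\setminus\overline T).
\]
Since $|\overline T|\leq K|T|$ and $(1-\frac1{2K})^K\geq\frac12$, the induction hypothesis gives $0<\Xi(W\setminus\overline T)\leq2^{|T|}\,\Xi(W\setminus\{v\})$. The induction step follows because
\[
\sum_{t\geq1}(eK)^{t-1}2^tK^{-2t}=\frac{2}{K(K-2e)}\leq\frac1{2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_extend}]
Distances are measured in $G[U]$. We call the pair $(\sigma(v),\ind(v\in B))$ the \emph{coordinate} of $v\in P$. Suppose that $g$ depends only on the coordinates in $W\subseteq P$. Averaging over $B\setminus W$ first shows that $\nu(g)=\EE_*\left[g\prod_{v\in W}\Psi_v\right]$. Moreover, $\Psi_v$ depends only on coordinates within distance $2$ of $v$. Hence
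\begin{equation}\label{eq_factor}
\nu(gg')=\nu(g)\nu(g')
\end{equation}
whenever $g$ and $g'$ depend on sets of coordinates at distance more than $4$ from each other.

For $x\in U$, let $E_{x,1}$ be the event in~\eqref{eq_crowd}, and let $E_{x,2}$ be the event that $|N(x)\cap B|>r$. By~\eqref{eq_chernoff} and~\eqref{eq_facts}, we have $\PP_*(E_{x,2})\leq e^{-r}$. Both events depend only on coordinates within distance $2$ of $x$.

Let $E'_{x,i}$ be the event that $E_{x,i}$ occurs, but $E_{x',i}$ does not occur for any $x'<x$ within distance $4$ of $x$. This depends only on coordinates within distance $6$ of $x$. The events $E'_{x,i}$ have the same union as the events $E_{x,i}$. For $T\subseteq U\times\{1,2\}$, put
\[
z(T):=(-1)^{|T|}\,\nu\Big(\prod_{(x,i)\in T}\ind(E'_{x,i})\Big).
\]
By inclusion and exclusion,
\begin{equation}\label{eq_total}
\sum_Tz(T)=\nu\left(\ind(\text{no event }E_{x,i}\text{ occurs})\right).
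\end{equation}
Let $H$ be the graph on $U\times\{1,2\}$ in which distinct pairs $(x,i)$ and $(x',i')$ are adjacent when $x,x'$ are within distance $16$. Its closed neighbourhoods have size at most $2\Delta^{17}\leq K:=D^{18}$. We have $z(\emptyset)=1$, and by~\eqref{eq_factor} the function $z$ has the product property required in Lemma~\ref{lem_zero}.

Next we bound $z(T)$. Put $T_i:=\{x:(x,i)\in T\}$ and $g_i:=\prod_{x\in T_i}\ind(E'_{x,i})$. Then $g_1$ depends only on $\sigma$, and $g_2$ only on $B$. If two points of $T_i$ are within distance $4$, then $g_i=0$. Otherwise the events $E_{x,i}$, $x\in T_i$, are independent. In either case,
\[
\EE_*g_1\leq e^{-D^{1/10}|T_1|}\qquad\text{and}\qquad\EE_*g_2\leq e^{-r|T_2|}.
\]
If $T_2=\emptyset$, then $|z(T)|=\EE_*g_1\leq K^{-2|T|}$, whatever the states of the edges. If $T_2\neq\emptyset$, then Lemma~\ref{lem_moment} and the bound $r\geq D^{9/10}$ give
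\[
\left(\EE\,z(T)^R\right)^{1/R}\leq D^{-60|T|}e^{-r/4}.
\]
Since $rR\geq16\log n$, Markov's inequality yields $\PP(|z(T)|>K^{-2|T|})\leq D^{-24|T|}n^{-4}$. The sum of these probabilities over all connected $T$ is at most
\[
2n\sum_{t\geq1}(eD^{18})^{t-1}D^{-24t}n^{-4}\leq n^{-3}.
\]

So with probability at least $1-n^{-3}$, Lemma~\ref{lem_zero} applies and~\eqref{eq_total} is nonzero. There is then a pair $(\sigma,B)$ for which no $E_{x,i}$ occurs and every $\Psi_v$ is nonzero. Let $P'$ consist of $B$ and the crowded vertices, and colour $P\setminus P'$ by $\sigma$. Property~$(a)$ holds because no $E_{x,i}$ occurs. A monochromatic edge of $\mathcal E$ that avoids $P'$ lies in $M_v(\sigma)$ for some $v\notin B$. It is not open, because $Y_v(\sigma)=\Psi_v\neq0$. This proves~$(b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm_up} and Corollary~\ref{cor_size}}\label{sec_up}
The vertices left over by Lemma~\ref{lem_extend} are sparse within their own layer. However, a vertex of a later layer could have all its out-neighbours among them, so we cannot postpone them all to the end. Instead, each vertex keeps one palette in reserve for a second attempt.

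\begin{proof}[Proof of Theorem~\ref{thm_up}]
Take disjoint palettes numbered $0,1,\ldots,m$, each with $k$ colours. We process the layers in order and reveal the states of edges only when needed. Each vertex is eventually coloured or declared \emph{lost}. Suppose that all layers before $U$ have been processed.

\smallskip\noindent
\underline{\emph{Step 1: Assigning palettes.}} For $v\in U$, let $L_v(j)$ be the number of neighbours of $v$ in earlier layers that have a colour from palette $j$. By Lemma~\ref{lem_layers},
\[
\sum_{j=0}^mL_v(j)+|N^+(v)\cap U|\leq d.
\]
Let the \emph{reserve} palette $\beta(v)$ be the largest $j$ with $L_v(j)\leq d/m$. It exists and is at least $1$, since $L_v(1),\ldots,L_v(m)$ cannot all exceed $d/m$. Moreover,
\begin{equation}\label{eq_reserve}
\sum_{j<\beta(v)}L_v(j)+|N^+(v)\cap U|\leq d-(m-\beta(v))\frac dm=\beta(v)\frac dm.
\end{equation}

We choose a first palette for each vertex by sampling from an equilibrium, as in~\cite{azrieli}. Consider the game in which each $v\in U$ picks a palette $j<\beta(v)$. It pays $L_v(j)$ plus the number of its out-neighbours in $U$ that also pick $j$. By~\eqref{eq_reserve}, in a mixed equilibrium every choice made with positive probability has expected cost at most $d/m$.

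Sample the choices independently from such an equilibrium. By~\eqref{eq_chernoff}, the cost of $v$ exceeds $d/m+D^{2/3}$ with probability at most $e^{-D^{1/3}/2}$. This event is mutually independent of all but at most $(\Delta+1)^2$ of the other such events. The Lov\'asz local lemma~\cite{alon} therefore gives a partition $U=P_0\cup\cdots\cup P_{m-1}$ such that every $v\in P_j$ satisfies
\begin{equation}\label{eq_first}
j<\beta(v)\qquad\text{and}\qquad L_v(j)+|N^+(v)\cap P_j|\leq\frac dm+D^{2/3}.
\end{equation}
No edge is revealed in this step.

\smallskip\noindent
\underline{\emph{Step 2: Colouring the layer.}} For $j=0,1,\ldots,m$ in turn, we do the following.
\begin{itemize}
\item[(i)] Take, one at a time, the vertices $v\in U$ that have been \emph{deferred} in (ii) below and have $\beta(v)=j$. Reveal the edges from $v$ to the vertices of earlier layers coloured from palette $j$. Give $v$ a colour from palette $j$ that appears on no neighbour in $U$ and on no earlier-layer vertex joined to $v$ by an open edge. If there is no such colour, declare $v$ lost.
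\item[(ii)] If $j<m$, apply Lemma~\ref{lem_extend} with $P=P_j$ and with $Q$ the set of all vertices currently coloured from palette $j$. Colour $P_j\setminus P'$ from palette $j$, and declare the vertices of $P'$ deferred. If the conclusion of the lemma fails, stop.
\end{itemize}
By~\eqref{eq_first}, every deferred vertex is reached in (i) at a later value of $j$. By Lemma~\ref{lem_extend}$(a)$, each vertex of $U$ has at most $2mr$ deferred neighbours in $U$. Before (ii) is carried out for palette $j$, the only vertices of $U$ coloured from that palette are deferred ones. So in (ii),
\[
|N^*(v)|\leq\frac dm+D^{2/3}+2mr\leq(1-3\varepsilon)ks+o(D)\leq(1-2\varepsilon)ks,
\]
which verifies~\eqref{eq_load}.

No edge at a vertex of $P_j$ is revealed before Lemma~\ref{lem_extend} is applied to $P_j$. Hence each application fails with conditional probability at most $n^{-3}$. Over all layers there are at most $n$ nonempty sets $P_j$, so the procedure stops early with probability at most $n^{-2}$. By construction, no open edge joins two vertices of the same colour.

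\smallskip\noindent
\underline{\emph{Step 3: The lost vertices.}} Consider a vertex $v$ treated in (i). Since $L_v(j)\leq d/m\leq(1-3\varepsilon)ks$, at least $3\varepsilon k$ colours of palette $j$ appear on at most $s$ earlier-layer neighbours of $v$. At least $3\varepsilon k-2mr\geq\varepsilon k$ of these appear on no neighbour in $U$.

The edges revealed at this moment are new, because the first attempt at $v$ used a different palette. So each of these colours is available independently with probability at least $e^{-ws}$. Given the past, $v$ is therefore lost with probability at most $e^{-\omega}$, where $\omega:=\varepsilon ke^{-ws}$. Each vertex is treated in (i) at most once, so any $r$ given vertices are all lost with probability at most $e^{-r\omega}$.

The quantity $\omega$ has order $De^{-\ell}\cdot e^{\varepsilon\ell}/\ell$. By~\eqref{eq_facts}, we have $\log(ed/r)=O(\ell)=o(\omega)$. Also $r\omega$ has order
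\[
D^2e^{-\ell}\cdot\frac{e^{(\varepsilon-\eta)\ell}}{\ell}\gg\log n.
\]
The probability that some vertex of $G$ has $r$ or more lost out-neighbours is thus at most
\[
n\binom dre^{-r\omega}\leq ne^{-r\omega/2}\leq n^{-2}.
\]
If no vertex does, then the lost vertices induce a graph of maximum average degree at most $2r$. We colour them greedily with $2r+1$ new colours.

Altogether, with probability at least $1-2n^{-2}$,
\[
\chi(G_q)\leq(m+1)k+2r+1\leq(1+o(1))\frac{(1+\varepsilon)^2}{(1-3\varepsilon)(1-\varepsilon)}\cdot\frac{wD}{2\ell}.
\]
All estimates are uniform over graphs with $h_{av}(G)\leq D$. Choosing $\varepsilon$ small in terms of $\gamma$ and averaging over the data proves~\eqref{eq_up}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_size}]
Fix $1<\alpha<2$ and put $n:=\lfloor\exp(D^\alpha)\rfloor$. As $D\to\infty$, condition~\eqref{eq_range} holds and
\[
\frac{wD}{2\ell}=\frac{1+o(1)}{2-\alpha}\cdot\frac{wD}{2\log D}.
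\]
If $\alpha>2-1/c$, then the graph constructed in Section~\ref{sec_low} shows that $n_c(D)\leq n$ for large $D$. If $\alpha<2-1/c$, we pad any graph on at most $n$ vertices with isolated vertices and apply Theorem~\ref{thm_up}. This shows that $n_c(D)>n$ for large $D$. Letting $\alpha$ approach $2-1/c$ from both sides completes the proof.
\end{proof}

\end{document}
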